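# How Representative Can D2D Clusters Be? Connectivity Thresholds for Gradient Diversity in Hybrid Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two timescale hybrid federated learning (TT-HF) needs clusters that are connected by device-to-device (D2D) links, and its convergence bound grows with the gradient diversity across those clusters. We ask how small this diversity can be made by choosing the clusters. With $N$ clusters of average size $s$, unconstrained random grouping divides the mean-square diversity of the devices by about $s$. We show that connected clusters can match this on every $k$-connected network of $I=Ns$ devices exactly when $k$ reaches the order $N\log I+\min\{N^2,Ns^{1/3}\}$, provided $s\ge\log^3 I$. Below the threshold there is an intermediate phase. For $N=I^{o(1)}$ and $N\log^7 I\ll k\ll N^2$, the best guaranteed reduction is by a factor $s^{1/2+o(1)}$. On unit-disk networks, connectivity of order $N\log I$ already gives the full reduction.

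## I. Introduction

Hybrid federated learning saves uplink transmissions by letting devices cooperate in clusters. In TT-HF, due to Lin et al. [1], each cluster averages its models over D2D links, and the server hears from one device per cluster. The analysis asks two things of a cluster: (i) it must be *connected*, so that consensus is possible, and (ii) it should be *representative*, meaning that its gradient is close to the global one.

These requirements compete. Random grouping gives representative clusters, but they are usually disconnected. Grouping nearby devices gives connected clusters, but nearby devices may hold similar data. We therefore ask: *how well connected must a network be before it has connected clusters that are as representative as random ones, and how much is lost below that point?*

**Related Work:** Analyses of hybrid learning generally take the clusters as given. They bound the effect of diversity [1], [2] or correct it by gradient tracking [3]. D-Cliques [4] builds representative groups when the topology can be designed, and [5] forms clusters jointly with added links. Our benchmark comes from Wang et al. [6], who show that uniformly random grouping multiplies the mean-square diversity by at most $(N-1)/(I-1)$. Their groups need not be connected.

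In graph theory, connectivity $N$ suffices for $N$ connected parts of prescribed sizes [7], [8]. Soltan et al. [9] balance two vertex types across two connected parts, and ask about more parts and more types. The closest results are those of Censor-Hillel et al. [10], [11]. They imply that independent random grouping is connected once $k$ is of order $N^2\log I$, and that it can fail at order $N^2\log(I/k)$. To our knowledge, this was the best sufficient condition for matching [6], and no matching lower bound over all ways of forming clusters was known.

Our proofs borrow the reduction lemma of [12] as used in [13], the short connecting paths of [10], and a thinning argument from [11]. The rounding step adapts Bansal's randomized iterated rounding [14], with multiplicative slack in the spirit of [15].

**Summary of Contributions:** We formulate cluster formation as a minimax problem and show that knowing the data does not improve its value (Sec. II). We give one construction that matches random grouping and another that works at much lower connectivity (Sec. III). We then prove lower bounds against all clusterings. These determine the threshold up to constants and the exponent of the intermediate phase (Sec. IV).

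## II. System Model and Cluster Formation

### A. Edge Network Model

The available D2D links form a graph $G$ on $I$ devices. We assume that $G$ is *$k$-connected*: $I>k$, and deleting fewer than $k$ devices leaves it connected. A *clustering* is a partition into $N\ge2$ nonempty sets $\mathcal S_1,\dots,\mathcal S_N$, each inducing a connected subgraph. We assume $k\ge N$ and write

$$s_c=|\mathcal S_c|,\qquad s=I/N,\qquad \kappa=k/N.$$

Logarithms are to base 2. The letter $C$ denotes sufficiently large absolute constants.

### B. Learning Task and Gradient Diversity

As in [1], the cluster loss $\hat F_c$ and the global loss $F$ are the averages of the local losses $F_i$ over $\mathcal S_c$ and over all devices. Fix a model $\mathbf w$ and put $g_i=\nabla F_i(\mathbf w)-\nabla F(\mathbf w)$, so that $\sum_i g_i=0$. The device-level and cluster-level diversities are

$$\zeta^2=\frac1I\sum_i\|g_i\|^2,\qquad \bar\delta^2=\frac1N\sum_c\|\bar g_c\|^2,\qquad\text{where } \bar g_c=\frac1{s_c}\sum_{i\in\mathcal S_c}g_i .$$

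Since $\bar g_c=\nabla\hat F_c(\mathbf w)-\nabla F(\mathbf w)$, the parameter $\delta$ of [1] is at least $\bar\delta$.

**Definition 1** (Diversity ratio). Let

$$D(G,N)=\sup_g\ \min_{\text{clusterings}}\ \bar\delta^2/\zeta^2,$$

where $g$ ranges over nonzero families with sum zero, in any dimension. Let $D^*(I,N,k)$ be the maximum of $D(G,N)$ over $k$-connected graphs on $I$ devices.

**Lemma 1.** *There is a distribution on clusterings, depending only on $G$ and $N$, such that $\mathbb E\,\bar\delta^2\le D(G,N)\,\zeta^2$ for all losses and every $\mathbf w$.*

Thus our upper bounds need no access to the data, while our lower bounds hold even with full access.

### C. Forming the Clusters

We call cluster indices *colours*. For a colouring $\chi$ of a set $Y$ of vertices carrying vectors $g_y$, define the imbalance

$$\Delta(\chi)=\sum_{y\in Y}g_y\otimes(e_{\chi(y)}-\bar e),\qquad \bar e=(1/N,\dots,1/N).$$

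Our basic procedure has three steps.

1. Colour a random half of the devices independently and uniformly. Let $A_c$ be the set with colour $c$, and let $R$ be the uncoloured set.
2. Colour a random half of $R$ in the same way. Call these devices *anchors*.
3. Colour the remaining devices, called *relays*, by a dependent rounding that connects every colour class.

**Definition 2.** Let $A_1,\dots,A_N,R$ be disjoint vertex sets of a graph $H$ with at most $I$ vertices. The *$c$-islands* are the components of $H[A_c]$. We call $R$ *$r$-bridging* if, for every $c$:

- every vertex of $R$ has a neighbour in $A_c$;
- $R$ contains disjoint connected sets, called *blocks*, such that for every bipartition of the $c$-islands at least $r$ blocks are adjacent to both sides.

The blocks may depend on $c$. Bipartitions always have two nonempty sides.

**Lemma 2.** *Apply Step 1 to a $k$-connected graph with at most $I$ vertices, where $k\ge CN\log I$. With probability at least $1-I^{-3}$, every vertex has at least $k/(4N)$ neighbours in every $A_c$, and $R$ is $(k/160)$-bridging.*

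## III. Achievable Gradient Diversity

### A. Bounding the Cost of Connecting the Islands

Let $q$ be the largest number of islands of one colour within distance two of a vertex of $R$. Define

$$\Psi=\max\sum_{x\in R}\Big(\sum_{y\in L_x}\|g_y\|\Big)^2,$$

where the maximum is over pairwise disjoint sets $L_x\subseteq R$, each consisting of at most $q$ neighbours of $x$.

**Proposition 1.** *Let $R$ be $r$-bridging with $r\ge CN\log I$, and put $\omega=960N/r$. For any vectors $(g_y)_{y\in R}$ there is a random vector $\xi$ with $\mathbb E\xi=0$ and*

$$\mathbb E\|\xi\|^2\le15\sum_{y\in R}\|g_y\|^2+6\omega^2\Psi. \tag{1}$$

*With probability at least $1-I^{-3}$, it equals $\Delta(\chi)$ for a colouring $\chi$ of $R$ that makes every $A_c\cup\chi^{-1}(c)$ connected. If $\omega\le1/N$, the last term of (1) can be omitted.*

*Sketch of Proof:* A relay next to an anchor of colour $c$ can serve as an edge between two $c$-islands. Every cut has order $r/N$ such edges, so each needs to take colour $c$ with probability only $\omega$. We round these probabilities for all colours at once (see Appendix B). ∎

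If $\omega\le1/N$, every relay can keep a uniform colour distribution. Otherwise relays must favour the colours of their anchors. All relays sharing an anchor then become correlated, which is the cost measured by $\Psi$.

### B. Matching Random Grouping

**Theorem 1.** *If $k\ge CN\log I$, then*

$$D(G,N)\le C\Big(\frac1s+\frac1{\kappa^3}\Big).$$

*If in addition $k\ge CN^2$, or $G$ is a unit-disk graph, then $D(G,N)\le C/s$.*

*Sketch of Proof:* Lemma 2 and Proposition 1 give the ratio $O(1+q/\kappa^2)/s$. Islands have size $\Omega(\kappa)$, so $q=O(s/\kappa)$. In a unit-disk graph, $q\le25$ (see Appendix C). ∎

The product $N^2\log I$ required by independent grouping is thus replaced by the sum $N^2+N\log I$.

### C. Square-Root Reduction at Low Connectivity

The term $\kappa^{-3}$ does not shrink with the cluster size. To do better, we stop requiring every cluster to reach every part of the network.

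**Theorem 2.** *If $k\ge CN\log^7I$, then $D(G,N)\le C(N\log I)^6/\sqrt s$.*

*Sketch of Proof:* We order the network into highly connected zones, each with many links to earlier ones. Most zones are merged into randomly coloured pieces of size $O(\sqrt I)$. Only $\sqrt I\,(N\log I)^{O(1)}$ zones receive all colours, and these are handled by Proposition 1. Both sources of imbalance then have order $\sqrt I$, up to powers of $N\log I$ (see Appendix D). ∎

## IV. Worst-Case Evaluation

### A. Hard Networks

**Theorem 3.** *For $N\le k<I$:*

1. *$D(G,N)\ge(N-1)/(I-1)\ge1/(2s)$ for every $G$.*
2. *$D^*(I,N,k)\ge2^{-24\kappa-14}$.*
3. *If $k\le N^2/64$, then $D^*(I,N,k)\ge C^{-1}\min\{\kappa^{-3},\,1/(\kappa\sqrt s)\}$.*

*Sketch of Proof:* For part 3, join many cliques to the same $k$ hub devices by matchings. A cluster that avoids many cliques misses their data. A cluster that enters many cliques must do so through its own few hubs, and so contains too many of their matched neighbours (see Appendix E). ∎

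### B. Results and Discussion

**Corollary 1** (Threshold). *Fix a sufficiently large constant $C_0$. For large $I$ and $s\ge\log^3I$, the least $k$ with $D^*(I,N,k)\le C_0/s$ is*

$$\Theta\big(N\log I+\min\{N^2,\ Ns^{1/3}\}\big).$$

**Corollary 2** (Phases). *If $I\to\infty$ and $N=I^{o(1)}$, the following holds.*

| Connectivity | $D^*(I,N,k)$ |
|---|---|
| $N\le k=o(N\log I)$ | $s^{-o(1)}$ |
| $CN\log^7I\le k\le N^2/64$ | $s^{-1/2+o(1)}$ |
| $k\ge C(N^2+N\log I)$ | $\Theta(1/s)$ |

*For any $N$, if $\max\{C\log I,s^{1/4}\}\le\kappa\le N/64$, then $D^*=\Theta(1/s+\kappa^{-3})$.*

Balancing cluster sizes needs connectivity linear in $N$. Balancing gradients as well as random grouping does can need connectivity quadratic in $N$.

**Remark 1.** The diversity appears in the actual iterates of TT-HF. Take $F_i(\mathbf w)=\frac\beta2\|\mathbf w\|^2+g_i^\top\mathbf w$ with exact gradients and step sizes $\eta_j$. Consensus preserves cluster averages, so the model dispersion of [1] is

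$$A^{(t)}=\beta^{-2}\Big(1-\prod_j(1-\beta\eta_j)\Big)^2\sum_c\frac{s_c}{I}\|\bar g_c\|^2,$$

where $j$ runs over the steps since the last broadcast. The last sum is at least $\bar\delta^2/4$ whenever all $s_c\ge s/4$, regardless of the number of D2D rounds. Our constructions bound this sum by the same orders as $\bar\delta^2$.

## V. Conclusion

We determined, up to constants, the connectivity at which connected clusters can be as representative as random ones. Below it we found a phase in which the optimal reduction is about $\sqrt s$.

The upper bounds concern the mean square over clusters at each fixed model, as in [6], and not the supremum that defines $\delta$ in [1]. The lower bounds apply to both. We do not control the spectral gaps of the clusters, and Lemma 1 is an existence statement. The correct power of $N$ in Theorem 2 remains open.

## References

[1] F. P.-C. Lin, S. Hosseinalipour, S. S. Azam, C. G. Brinton, and N. Michelusi, "Federated learning beyond the star: Local D2D model consensus with global cluster sampling," arXiv:2109.03350.

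[2] A. Rodio, G. Neglia, Z. Chen, and E. G. Larsson, "A unified convergence analysis for semi-decentralized learning: Sampled-to-sampled vs. sampled-to-all communication," arXiv:2511.11560.

[3] E. Chen, S. Wang, and C. G. Brinton, "A hierarchical gradient tracking algorithm for mitigating subnet-drift in fog learning networks," arXiv:2409.17430.

[4] A. Bellet, A.-M. Kermarrec, and E. Lavoie, "D-Cliques: Compensating for data heterogeneity with topology in decentralized federated learning," *Proc. SRDS*, 2022.

[5] W. W. Zheng, H. Liu, and Y.-J. A. Zhang, "Wireless decentralized federated learning via device clustering and inter-cluster link enhancement," arXiv:2607.08797.

[6] J. Wang, S. Wang, R.-R. Chen, and M. Ji, "Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD," *Proc. AAAI*, 2022.

[7] E. Győri, "On division of graphs to connected subgraphs," *Combinatorics (Keszthely, 1976)*, 1978.

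[8] L. Lovász, "A homology theory for spanning trees of a graph," *Acta Math. Acad. Sci. Hungar.*, vol. 30, 1977.

[9] S. Soltan, M. Yannakakis, and G. Zussman, "Doubly balanced connected graph partitioning," arXiv:1607.06509.

[10] K. Censor-Hillel, M. Ghaffari, and F. Kuhn, "A new perspective on vertex connectivity," *Proc. SODA*, 2014; arXiv:1304.4553.

[11] K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler, and F. Kuhn, "Tight bounds on vertex connectivity under sampling," *ACM Trans. Algorithms*, vol. 13, no. 2, 2017.

[12] H. R. Hind and O. Oellermann, "Menger-type results for three or more vertices," *Congr. Numer.*, vol. 113, 1996.

[13] J. Cheriyan and M. R. Salavatipour, "Packing element-disjoint Steiner trees," *ACM Trans. Algorithms*, vol. 3, no. 4, 2007.

[14] N. Bansal, "On a generalization of iterated and randomized rounding," *Proc. STOC*, 2019.

[15] A. Linhares, N. Olver, C. Swamy, and R. Zenklusen, "Approximate multi-matroid intersection via iterative refinement," *Math. Program.*, vol. 183, 2020.

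[16] H. Nagamochi and T. Ibaraki, "A linear-time algorithm for finding a sparse k-connected spanning subgraph of a k-connected graph," *Algorithmica*, vol. 7, 1992.

## Appendix A: Preliminaries

If all devices are coloured and $\sum_ig_i=0$, then $\|\Delta(\chi)\|^2=\sum_cs_c^2\|\bar g_c\|^2$. Hence

$$\bar\delta^2\le\frac{\|\Delta(\chi)\|^2}{N\min_cs_c^2}. \tag{2}$$

Besides Chernoff bounds and the theorems of Menger and König, we use four published results.

**Fact 1** ([12], [13]). Suppose a graph has pairwise nonadjacent *terminals*, and no set of fewer than $k$ nonterminals separates two terminals. For every edge between nonterminals, either deleting it or contracting it preserves this property.

**Fact 2** ([10, Theorem 1.2]). A $k$-connected graph on $I$ vertices has $\Omega(k/\log^5I)$ disjoint connected dominating sets.

**Fact 3** ([16]). A $k$-connected graph on $n$ vertices has a $k$-connected spanning subgraph with at most $kn$ edges.

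**Fact 4** ([7], [8]). An $N$-connected graph has a clustering with any prescribed positive sizes summing to $I$.

Taking nearly equal sizes in Fact 4 and using Jensen's inequality gives $D(G,N)\le2$.

## Appendix B: Proof of Proposition 1

We use Lemmas 3 and 4, which are stated and proved in Appendices G and H. Each vertex of $R$ independently becomes a relay with probability $1/2$, and otherwise an anchor of uniform colour.

**(Part I) A multigraph on the islands.** Fix $c$. Assign to each $y\in R$ an adjacent $c$-island, its *home*. Root a spanning tree in each block. For each block vertex $x$, let $L_x^c$ contain one child of $x$ for each home that occurs among its children. Put $L_x^c=\emptyset$ outside the blocks. These choices precede the random labels. The sets $L^c_x$ are disjoint and have size at most $q$.

Each anchor $x$ of colour $c$ creates two kinds of edges on the $c$-islands:

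- *fixed* edges between all islands adjacent to $x$;
- for each relay $y\in L^c_x$, an *optional* edge, named $y$, between the homes of $x$ and $y$.

Suppose a block is adjacent to both sides of a bipartition. Either one of its vertices is adjacent to both sides, or some $x$ and some $y\in L^c_x$ have homes on opposite sides. In both cases the block creates a crossing edge with probability at least $1/(4N)$. Different blocks are independent.

By Lemma 3, except with probability $2NI\,2^{-r/(160N)}$, every cut in every colour has at least $r/(160N)=6/\omega$ edges. Contract the fixed edges, and let $H_c$ be the resulting multigraph of optional edges. It has the same cut bound.

**(Part II) Fractional colours.** Condition on which vertices are relays. Expectations in this part are over the anchor colours. If $\omega\le1/N$, give each relay the vector $z_y=\bar e$.

Otherwise, let $a_{y,c}$ indicate that $y$ is an optional edge for $c$, and let $\ell_y=\sum_ca_{y,c}$. Then $\mathbb Ea_{y,c}\le1/N$ and $\mathbb E\ell_y\le1$. Since $\omega\le1/2$, the formula

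$$\pi_{y,c}=\frac{1/N-\omega\,\mathbb Ea_{y,c}}{1-\omega\,\mathbb E\ell_y}$$

defines a probability vector $\pi_y$. Set

$$z_{y,c}=\omega a_{y,c}+(1-\omega\ell_y)\pi_{y,c}.$$

The entries of $z_y$ sum to one, and $\mathbb Ez_y=\bar e$.

The variable $\ell_y$ is a sum of independent indicators, one per anchor, so $\mathbb E2^{\ell_y}\le e$. Thus $\omega\ell_y\le1$ for all $y$, except with probability $eI2^{-1/\omega}$. In that case every $z_y$ is a probability vector, and $z_{y,c}\ge\omega$ on the edges of $H_c$.

Put $\xi_2=\sum_{y\text{ relay}}g_y\otimes(z_y-\bar e)$. Then

$$\xi_2=\omega\sum_{x\text{ anchor}}(Z_x-\mathbb EZ_x),\qquad Z_x=\sum_{\text{relays }y\in L_x^{\chi(x)}}g_y\otimes(e_{\chi(x)}-\pi_y).$$

The $Z_x$ are independent, and $\|e_c-\pi_y\|^2\le2$. Therefore $\mathbb E\xi_2=0$ and

$$\mathbb E\|\xi_2\|^2\le\frac{2\omega^2}N\sum_c\sum_x\Big(\sum_{y\in L^c_x}\|g_y\|\Big)^2\le2\omega^2\Psi.$$

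When $\omega\le1/N$, we have $\xi_2=0$.

**(Part III) Rounding.** The exceptional events have total probability at most $I^{-3}$. Outside them, every cut of $H_c$ has $z_{\cdot,c}$-weight at least 6, and we colour the relays by Lemma 4. The anchors and relays of colour $c$ then connect all $c$-islands. Each of these vertices is adjacent to an island, so the whole colour class is connected.

Let $\xi_1$ be the imbalance of the anchors. Let $\xi_3=\sum_{y\text{ relay}}g_y\otimes(e_{\chi(y)}-z_y)$, with $\xi_3=0$ on the exceptional events. Both have mean zero, and their second moments are at most $\sum\|g_y\|^2$ and $4\sum\|g_y\|^2$. The vector $\xi=\xi_1+\xi_2+\xi_3$ satisfies (1) and equals $\Delta(\chi)$ outside the exceptional events. ∎

## Appendix C: Proof of Theorem 1

Apply Step 1 to $G$. Since $s>\kappa\ge C\log I$, with probability at least $3/4$ the conclusion of Lemma 2 holds and $s/4\le|A_c|\le s$ for all $c$. Every island then has at least $\kappa/4$ vertices, so $q\le4s/\kappa$. Cauchy–Schwarz gives $\Psi\le qI\zeta^2$.

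On this event apply Proposition 1 with $r=k/160$, so that $\omega=O(1/\kappa)$. The imbalance from Step 1 has second moment at most $I\zeta^2$. The whole procedure succeeds with probability at least $1/2$. Hence some successful outcome satisfies

$$\|\Delta(\chi)\|^2\le C(1+s/\kappa^3)\,I\zeta^2,\qquad\min_cs_c\ge s/4.$$

The first claim follows from (2).

If $k\ge CN^2$, then $\omega\le1/N$ and the term $s/\kappa^3$ is absent.

In a unit-disk graph, vertices in different $c$-islands are more than one unit apart. At most 25 such points lie within distance two of a given point, by packing disks of radius $1/2$ into a disk of radius $5/2$. So $q\le25$, and $s/\kappa^3$ is replaced by $O(1)$. ∎

## Appendix D: Proof of Theorem 2

Set

$$B=\sqrt I,\qquad r=\lceil CN\log I\rceil,\qquad\rho=320r,\qquad k_1=2\rho\lceil\log I\rceil.$$

We first show that for arbitrary vectors $g_i$, not necessarily summing to zero, some clustering satisfies

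$$\|\Delta(\chi)\|^2\le\Lambda\sum_i\|g_i\|^2,\qquad\Lambda=O(Nr^2k_1B). \tag{3}$$

By Fact 2, $G$ has $k_1+1+r$ disjoint connected dominating sets. Let $V_1$ be the union of $k_1+1$ of them, and call the others $T_1,\dots,T_r$. The graph $G[V_1]$ is $k_1$-connected, because deleting fewer than $k_1$ vertices leaves one of its dominating sets intact.

Let $G_1$ be a spanning subgraph of $G[V_1]$ given by Fact 3. Let $X$ contain its vertices of degree above $B$, padded within $V_1$ if necessary so that $k_1\le|X|\le2k_1B$.

**(Part I) Trees that reach $X$.** In each $T_j$, choose a neighbour of every $x\in X$, and take a minimal tree in $G[T_j]$ containing the chosen vertices. Call the chosen vertices and the branch vertices *key*. There are at most $2|X|$ of them. After adding at most $B$ more key vertices, each path between consecutive key vertices has at most $B$ interior vertices.

On each such path with at least three interior vertices, contract all interior vertices except the first and last into one *segment*. Let $R'$ be the vertex set of the $r$ contracted trees, with only the tree edges retained inside it. Then $|R'|=O(rk_1B)$, and each vertex of $R'$ is adjacent to at most one segment.

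**(Part II) Zones.** We order the devices outside these trees into *zones*, after first placing $X$. The choice of zones is a variant of Mader's argument for finding highly connected subgraphs. While the set $U$ of unplaced vertices of $V_1$ is nonempty, place next a nonempty $W\subseteq U$ minimizing

$$\Phi(W)=|\partial W|+\rho\log|W|,$$

where $\partial W$ is the set of $G_1$-neighbours of $W$ in $U\setminus W$. Comparison with $U$ gives $|\partial W|\le k_1/2$. In particular, a singleton zone has at least $k_1/2$ earlier neighbours.

Call a zone *large* if $|W|\ge2$. A large zone has three properties.

- It has $|W|>\rho$. Otherwise a single vertex of $W$ would have smaller $\Phi$.
- The graph $G_1[W]$ is $\rho$-connected. Otherwise the smaller side of a separator of size less than $\rho$ would have smaller $\Phi$.
- It has a matching of size $\rho$ to earlier vertices. Otherwise König's theorem gives a cover of those edges with fewer than $\rho$ vertices. Together with $\partial W$, this cover separates $G_1$ using fewer than $k_1$ vertices.

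Finally, place each device outside $V_1$ and outside the trees as a singleton zone. Every device outside $V_1$ has more than $k_1$ neighbours in $V_1$.

Let $A$ be a random half of $V_1$. By Chernoff bounds, with probability at least $1-1/I$ we can make the following choices.

- Each singleton zone has $3r$ earlier neighbours in $A$, called its *exits*.
- Each large zone $W$ has $3r$ earlier vertices in $A$, its *exits*, matched to distinct vertices of $W\setminus A$.
- Each vertex of $R'$ has $r$ selected neighbours in $A$.

**(Part III) Merging.** Initially each vertex of $X$ or of a zone is the *head* of a piece consisting of itself. Mark $X$ and all selected neighbours. This uses $M_0=O(r^2k_1B)$ marks.

Process the zones from last to first. For the current zone $W$, let $m$ be its number of marked vertices, and let $\mu$ be the total size of the pieces with heads in $W$. Apply the first rule that fits.

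1. If $\mu\ge B$ or $m\ge2r$, *keep* $W$ with its pieces, and mark $r$ of its exits.
2. If at least $r$ exits are marked, keep $W$ when $m\ge1$. When $m=0$, *collapse* its pieces into one, with any vertex of $W$ as head.
3. Otherwise more than $2r$ exits are unmarked. Split $W$ into $\max\{m,1\}$ connected parts, each containing at most one mark, that are adjacent to distinct unmarked exits. Merge the pieces of each part into the piece of its exit, and move its mark, if any, to that exit. Also mark any of these exits whose piece now has size at least $B$.

The split in rule 3 is immediate when $m\le1$. Otherwise Menger's theorem gives $m<2r$ disjoint paths in $W$, from the marks to the vertices matched with $m$ unmarked exits. These paths extend to a partition of $W$ into connected parts.

The outcome has three properties.

*(a) Pieces are connected and have size less than $2B$.* A collapsed piece has size less than $B$. In rule 3, the receiving head is unmarked, so its piece has size less than $B$, and it receives fewer than $B$ vertices. Only heads in $A$ receive anything under that rule. So in a kept large zone, the pieces with heads outside $A$ are singletons.

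*(b) Vertices that are marked at the same time end in distinct pieces.* A mark moves with its piece, always to an earlier unmarked vertex, and stops in $X$ or at a vertex of $A$ in a kept zone. Hence each kept or collapsed zone has $r$ exits in distinct final pieces, whose heads are earlier and lie in $A\cup X$. The $r$ selected neighbours of each vertex of $R'$ also lie in distinct pieces with heads in $A\cup X$.

*(c) At most $M_0+(r+2)B$ zones are kept.* At most $I/B=B$ zones have $\mu\ge B$, since their pieces never move again. Each creates at most $r$ marks. For the same reason, at most $B$ marks are created by the size condition in rule 3. Every other kept zone strictly decreases the number of marks on $X$ and the unprocessed zones.

**(Part IV) Colouring.** Draw a uniform colour $\sigma(v)$ for every vertex, independently of each other and of $A$. Give each final piece the colour of its head, except for the singletons in $W\setminus A$ with $W$ a kept large zone. With probability $1-O(1/I)$, both of the following hold.

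- Each $r$-set in (b) contains all colours. There are at most $I$ such sets, and each fails with probability at most $Ne^{-r/N}$.
- Lemma 2 holds for $G_1[W]$, with $A\cap W$ coloured by $\sigma$, in every large zone $W$.

For each kept large zone $W$ and each colour $c$, choose an exit of colour $c$. Give its matched vertex colour $c$, and call that vertex a *port*. The set $W\setminus A$ is $2r$-bridging, so it remains $r$-bridging after the $N$ ports are removed. Colour the remainder by Proposition 1, independently for different zones.

When these applications succeed, each colour class is connected inside each kept large zone. This includes the port, which has a neighbour of its own colour in $A\cap W$. By (b) and induction along the order, every monochromatic component built so far contains a vertex of $X$.

Regard these components as islands. Each of the $r$ trees is adjacent to every island, and each vertex of $R'$ has neighbours of all colours. So $R'$ is $r$-bridging, with the trees as blocks. Apply Proposition 1 once more, giving each segment the sum of its devices' vectors. With overall probability at least $1/2$, we obtain a clustering.

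**(Part V) The imbalance.** Write $\Sigma=\sum_i\|g_i\|^2$. On success, $\Delta(\chi)$ is a sum of four terms.

- The randomly coloured pieces contribute second moment at most $2B\Sigma$, by independence and (a).
- The ports contribute squared norm $O(Nr^2k_1B)\Sigma$, by Cauchy–Schwarz and (c).
- The vectors $\xi$ of the kept large zones are independent and centred, given $A$ and $\sigma$. Degrees in these zones are at most $B$, so by (1) their sum has second moment $O(B)\Sigma$.
- In $R'$, a vertex represents at most $B$ devices, and its neighbours in $R'$ represent at most $B+|R'|$. By (1), the second moment is $O(B+|R'|)\Sigma$.

Some successful outcome therefore satisfies (3).

Now let $\sum_ig_i=0$, and apply (3) to the vectors $(g_i,\zeta)$. This gives

$$\sum_cs_c^2\|\bar g_c\|^2+\zeta^2\sum_c(s_c-s)^2\le2\Lambda I\zeta^2.$$

If $\Lambda\le s/(8N)$, then all $s_c\ge s/2$, and $\bar\delta^2\le8\Lambda\zeta^2/s$. Otherwise $D(G,N)\le2\le16N\Lambda/s$. In both cases,

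$$D(G,N)\le16N\Lambda/s=O\big(N^{11/2}\log^4I/\sqrt s\big).\qquad∎$$

## Appendix E: Proofs of Theorem 3 and the Corollaries

In each example we specify vectors $u_i$ and take $g_i=u_i-\frac1I\sum_ju_j$. Then $\zeta^2\le\frac1I\sum_i\|u_i\|^2$.

**Part 1.** Take the $u_i$ orthonormal. Then $\zeta^2=1-1/I$ and $\|\bar g_c\|^2=1/s_c-1/I$. Convexity gives $\bar\delta^2\ge(N-1)/I$.

**Part 2.** This is a set-system example of the kind used in [10]. By part 1, we may assume $s\ge2^{24\kappa+13}$. Let $t=\lfloor N/2\rfloor$ and $m=4\lceil k/t\rceil\le12\kappa+4$. Take a clique $X$ made of $m$ cells of size $t$. Then $|X|\le6k\le I/2$.

Divide the other devices as evenly as possible into $h=\binom m{m/4}\le I/2$ groups, one for each choice of $m/4$ cells. Join each such device to exactly the vertices of its group's cells. The graph is $k$-connected, and each group has at least $I/(4h)$ devices. Put $u_i=e_a$ on group $a$ and $u_i=0$ on $X$, so that $\zeta^2\le1$.

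At least $N/3$ clusters contain at most $3|X|/(2N)\le3m/4$ vertices of $X$. Each of them misses all the cells of some group $a$. By connectedness, it either avoids that group or is a single device in it. In both cases coordinate $a$ of $\bar g_c$ has absolute value at least $1/(4h)$. Hence

$$\bar\delta^2\ge1/(48h^2)\ge2^{-24\kappa-14}.$$

**Part 3.** Let $h_0=\min\{\kappa\sqrt s,\ s/(2\kappa)\}$. It suffices to prove $D^*\ge h_0/(C\kappa^2s)$. If $h_0<2$, this follows from part 1. Otherwise put $h=\lfloor h_0\rfloor$.

Take a clique of hubs $x_1,\dots,x_k$. Divide the other devices as evenly as possible into cliques $Q_1,\dots,Q_h$. Since $2\le h\le I/(2k)$, each has at least $\max\{k,I/(4h)\}$ devices. In each $Q_a$, choose distinct $y_{a,1},\dots,y_{a,k}$ and add the edges $y_{a,j}x_j$. Deleting fewer than $k$ vertices leaves an edge of every matching, so the graph is $k$-connected.

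Let $e_1,\dots,e_h,f_1,\dots,f_k$ be orthonormal, and let $\lambda^2=I/(hk)$. Put $u_i=0$ on the hubs and $u_i=e_a$ on $Q_a$, and add $\lambda f_j$ at each $y_{a,j}$. Then $\zeta^2\le2$.

At least $N/2$ clusters have size at most $4s$ and contain at most $4\kappa$ hubs. Fix such a cluster $\mathcal S_c$.

If it meets at most $h/2$ of the $Q_a$, the coordinates of the missed cliques give

$$\|\bar g_c\|^2\ge\frac h2\cdot\frac1{16h^2}=\frac1{32h}.$$

Otherwise it meets at least two of them. Let $J=\{j:x_j\in\mathcal S_c\}$. By connectedness, in each clique that it meets, the cluster contains some $y_{a,j}$ with $j\in J$. Using $\kappa\le N/64$, we get

$$\sum_{j\in J}\langle\bar g_c,f_j\rangle\ge\lambda\Big(\frac h{8s}-\frac{4\kappa h}I\Big)\ge\frac{\lambda h}{16s}.$$

Since $|J|\le4\kappa$, Cauchy–Schwarz gives $\|\bar g_c\|^2\ge h/(1024\kappa^2s)$.

As $h\le\kappa\sqrt s$, this last bound holds in both cases. Thus $D^*\ge h/(4096\kappa^2s)$. ∎

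**Corollary 1.** Theorem 1 shows that $\kappa\ge C(\log I+\min\{N,s^{1/3}\})$ suffices. Conversely, suppose $D^*\le C_0/s$. Part 2 of Theorem 3 forces $\kappa=\Omega(\log s)$, and part 3 forces $\kappa=\Omega(\min\{N,s^{1/3}\})$. Since $s\ge\log^3I$, we have $\log N\le\min\{N,s^{1/3}\}$. So $\kappa=\Omega(\log s+\log N)=\Omega(\log I)$ as well. ∎

**Corollary 2.** The first row follows from part 2 and $D\le2$. The second follows from part 3 and Theorem 2. The third follows from part 1 and Theorem 1. For the last claim, $\kappa\ge s^{1/4}$ makes the minimum in part 3 equal to $\kappa^{-3}$, so parts 1 and 3 match Theorem 1. ∎

## Appendix F: Proofs of Lemmas 1 and 2

**Lemma 1.** Normalize $\zeta=1$. The possible Gram matrices of $(g_i)$ form the compact convex set $\{K\succeq0:K\mathbf1=0,\ \operatorname{tr}K=I\}$. For each of the finitely many clusterings, $\bar\delta^2$ is linear in $K$. The minimax theorem gives the required distribution. ∎

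**Lemma 2.** The degree statement is a Chernoff bound. Fix $c$, and condition on a set $A_c$ for which it holds. Contract each $c$-island to a terminal. The hypothesis of Fact 1 holds by $k$-connectivity. Apply Fact 1 until no edge joins two nonterminals.

This partitions the vertices outside $A_c$ into connected sets. For any bipartition of the islands, the sets adjacent to both sides form a separator in the reduced graph. So there are at least $k$ of them.

For each such set $P$, let $E_P$ join two islands whenever some connected subset of $P\cap R$ is adjacent to both. Every vertex is adjacent to an island. Hence, if $P$ is adjacent to both sides of a bipartition, so is a single vertex or a single edge of $P$.

Given $A_c$, the other vertices lie in $R$ independently with probability at least $1/2$. Lemma 3 therefore applies with $p=1/4$. Except with probability $2I2^{-k/160}$, the components of the sets $P\cap R$ are the required blocks. A union bound over $c$ completes the proof. ∎

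## Appendix G: Cuts in a Union of Random Edge Sets

**Lemma 3.** *Let $T_1,\dots,T_m$ be subsets of a set of $n$ nodes, such that every bipartition of the nodes splits at least $r$ of them. Let $E_1,\dots,E_m$ be independent random edge sets. Suppose each bipartition that splits $T_b$ is crossed by $E_b$ with probability at least $p$. Then, except with probability $2n2^{-pr/40}$, every bipartition is crossed by at least $pr/40$ of the $E_b$.*

*Proof.* We use a thinning observation twice. If some bipartition is crossed by fewer than $u$ members of a family, then a random half of the family is disconnected with probability at least $2^{-u}$.

Reveal each $E_b$ at an independent exponential time of rate one. Let $Z_t+1$ be the number of components formed by the edges revealed by time $t$. Revealing a set decreases $Z_t$ by at least half the number of components that it joins to another component. Suppose that, for each component, at least $r'$ unrevealed $T_b$ meet both it and its complement. Then $Z_t$ decreases at expected rate at least $pr'Z_t/2$.

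First run this process with $E_b$ equal to the complete graph on $T_b$. Revealed sets lie inside components, so we may take $p=1$ and $r'=r$ throughout. At time $\ln(4/3)$, we find that a random quarter of the sets is disconnected with probability at most

$$n(3/4)^{r/2}\le n2^{-r/5}.$$

By thinning, except with probability $n2^{-r/10}$, every bipartition splits at least $r/10$ members of a random half of the $T_b$.

Now run the process with the given $E_b$. Set $Z_t$ to zero as soon as some bipartition splits fewer than $r/10$ unrevealed sets. At time $\ln2$, the modified variable has expectation at most $n2^{-pr/20}$. At that time the revealed sets form a random half, and so do the unrevealed sets. Thus a random half of the $E_b$ is disconnected with probability at most

$$n2^{-r/10}+n2^{-pr/20}\le2n2^{-pr/20}.$$

Thinning with $u=pr/40$ completes the proof. ∎

## Appendix H: Rounding to Connected Colour Classes

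**Lemma 4.** *Let $H_1,\dots,H_N$ be multigraphs whose edge sets are subsets of a finite set $Y$. Give each $y\in Y$ a probability vector $z_y\in\mathbb R^N$ and a vector $g_y$. Suppose every cut of $H_c$ has $z_{\cdot,c}$-weight at least 6. Then there is a random colouring $\chi$ of $Y$ with marginals $z_y$ such that the edges of colour $c$ always connect $H_c$, and*

$$\mathbb E\Big\|\sum_yg_y\otimes(e_{\chi(y)}-z_y)\Big\|^2\le4\sum_y\|g_y\|^2.$$

*Proof.* We move $z$ as a martingale until it is integral. At the current $z$, let $Y_c=\{y:0<z_{y,c}<1\}$. For $E\subseteq Y_c$, let $f_c(E)+1$ be the number of components of $H_c$ after deleting $E$ and all edges of weight zero. The function $f_c$ is integer-valued and supermodular. We maintain unit row sums, entries in $[0,1]$, and

$$\sum_{y\in E}z_{y,c}\ge3f_c(E)\qquad\text{for all }c\text{ and all }E\subseteq Y_c. \tag{4}$$

Initially (4) holds, because splitting $H_c$ into $j\ge2$ components removes weight at least $6j/2$. It persists when $Y_c$ and $f_c$ are updated. An entry reaching 1 removes constraints. After an entry $z_{y,c}$ reaches 0, the new constraint for $E$ is the old constraint for $E\cup\{y\}$. Taking $E=\emptyset$ shows that the edges of positive weight always connect $H_c$.

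*Counting constraints.* Let $n=\sum_c|Y_c|>0$. For each $c$, the sets that are tight in (4) are closed under union and intersection. Take a maximal chain of them, starting from $\emptyset$. Every tight set is a union of successive differences of this chain, since otherwise the chain could be refined.

Each difference has weight a positive multiple of 3, and so has at least four elements. The tight constraints therefore have rank at most $n/4$. At most $n/2$ rows contain fractional entries. Hence the directions on the fractional entries that preserve all row sums and all tight constraints form a space of dimension at least $n/4$.

*Choosing a direction.* This space contains some $v\ne0$ with

$$\Big\|\sum_{y,c}v_{y,c}\,g_y\otimes e_c\Big\|^2\le4\sum_{y,c}v_{y,c}^2\|g_y\|^2. \tag{5}$$

To see this when all $g_y\ne0$, use the coordinates $v_{y,c}\|g_y\|$. The left side becomes a positive semidefinite form of trace $n$. Its restriction to a space of dimension at least $n/4$ has an eigenvalue at most 4. The general case follows by perturbation and compactness.

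*Moving.* Move to one of the two endpoints of the feasible segment through $z$ in direction $v$, with probabilities that make the mean displacement zero. Each move makes an entry integral, or makes a new constraint tight while preserving those already tight. So the process ends after a bounded number of moves, at a colouring with the required marginals and connectivity.

Martingale increments are orthogonal. Summing (5) over the moves therefore bounds the second moment by

$$4\sum_{y,c}z_{y,c}(1-z_{y,c})\|g_y\|^2\le4\sum_y\|g_y\|^2,$$

where $z$ denotes the initial point. ∎
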